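\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\softmax}{softmax}

\title{Active Neurons Form a Clique:\\ A Short Proof that BOSS is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many adversarial attacks seek an input that stays close to a reference datum while steering a classifier to a chosen output distribution. Alkhouri, Velasquez and Atia named this task Bidirectional One-Shot Synthesis (BOSS), and their main theorem states that it is \textbf{NP-complete}. We give a short proof of that theorem. Our reduction from CLIQUE has one ReLU neuron per vertex, and on every admissible input the active neurons form a clique. The input therefore never has to be thresholded, rounded, or forced to be Boolean.
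\end{abstract}

\section{Introduction}

The robustness of a classifier is commonly probed by searching, near a given datum, for an input on which it behaves in a prescribed way. The BOSS problem of Alkhouri, Velasquez and Atia \cite{boss} prescribes the entire output distribution, so it covers targeted attacks, confidence reduction, and the synthesis of boundary examples. Their hardness argument is a reduction from CLIQUE to a classifier with one hidden ReLU layer and two softmax outputs.

The main work in such a reduction is to recover a discrete solution from a real input. In \cite{boss}, this is done by tuning a threshold against the distance budget. In the related literature on network verification, it is done with gadgets that force Boolean inputs \cite{katz,salzer,nguyen}, by decomposing the input into cut vectors \cite{froese}, or by rounding it \cite{soltanalian}.

We avoid this step by letting non-adjacent vertices inhibit each other. A neuron can then fire only if its own input exceeds that of every non-neighbor, and two numbers cannot each exceed the other. The wiring is not new. Inhibition along non-edges is familiar from Hopfield networks for the clique problem \cite{jagota}, and our weight matrix is the one Tan \cite[Lemma~4]{tan} used for the discrete weighted biclique problem. Jordan and Dimakis \cite{jordan} read independent sets from the active neurons of a deeper network in their work on Lipschitz constants. We use no result from these works.

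This note makes two contributions. First, we prove that BOSS is \textbf{NP-complete} by a direct argument whose only outside ingredient is the hardness of CLIQUE. Second, we carry the argument over to all distance functions, including those chosen in \cite{boss}.

\section{Problem Formulation \& Characterization}

Let $\Delta^M$ be the set of probability distributions on $M$ labels, and let $\sigma(t)=\max\{0,t\}$ be the ReLU function. Inputs are compared by $d:\mathbb{R}^N\times\mathbb{R}^N\to[0,1]$ and distributions by $D:\Delta^M\times\Delta^M\to[0,1]$. Each function vanishes exactly when its arguments agree.

\begin{definition}[BOSS Problem \cite{boss}]
\label{def:boss}
An instance consists of a model $p(\cdot\,;\theta):\mathbb{R}^N\to\Delta^M$, a reference $\mathbf{x}_{\mathrm d}\in\mathbb{R}^N$, a target $p_{\mathrm d}\in\Delta^M$, distance functions $d,D$, and bounds $\delta_{\mathrm s},\delta_{\mathrm c}$. The question is whether some $\mathbf{x}\in\mathbb{R}^N$ satisfies
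\[
d(\mathbf{x},\mathbf{x}_{\mathrm d})\le\delta_{\mathrm s}
\qquad\text{and}\qquad
D\big(p(\mathbf{x};\theta),p_{\mathrm d}\big)\le\delta_{\mathrm c}.
\]
\end{definition}

For membership in \textbf{NP}, we keep the convention implicit in \cite{boss}: a candidate $\mathbf{x}$ is written with polynomially many bits, and both constraints can be tested in polynomial time. Arbitrary models require some such convention, since a model could simulate a Turing machine for as many steps as $\mathbf{x}$ has digits. The hardness proof holds with or without it.

\begin{definition}[CLIQUE Problem]
An instance consists of a simple graph $G=(U,E)$ with $U=\{1,\dots,n\}$ and an integer $1\le k\le n$. The question is whether $G$ has $k$ pairwise adjacent vertices.
\end{definition}

CLIQUE is \textbf{NP-complete} \cite{karp}.

\begin{theorem}
\label{thm:main}
The BOSS problem is \textbf{NP-complete}. It is \textbf{NP-hard} already for classifiers with one hidden ReLU layer and two softmax outputs.
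\end{theorem}

\begin{proof}
A feasible $\mathbf{x}$ is a certificate, so BOSS is in \textbf{NP}. For hardness, take a CLIQUE instance $\langle G,k\rangle$, and write $j\nsim i$ when $j$ and $i$ are distinct and non-adjacent. Define a classifier on $\mathbb{R}^n$ by
\begin{equation}
\label{eq:net}
h_i(\mathbf{x})=\sigma\Big(x_i-\sum_{j\nsim i}x_j\Big),\quad
f(\mathbf{x})=\sum_{i=1}^n h_i(\mathbf{x}),\quad
p(\mathbf{x};\theta)=\softmax\big(f(\mathbf{x}),k\big).
\end{equation}
Let $d$ be the $l_\infty$ distance capped at $1$, and let $D$ be arbitrary. Set $\mathbf{x}_{\mathrm d}=(\frac12,\dots,\frac12)$, $\delta_{\mathrm s}=\frac12$, $p_{\mathrm d}=(\frac12,\frac12)$ and $\delta_{\mathrm c}=0$. The construction takes polynomial time, and the two constraints say exactly that
\[
\mathbf{x}\in[0,1]^n\qquad\text{and}\qquad f(\mathbf{x})=k.
\]
We claim that $G$ has a clique of size $k$ precisely when such an $\mathbf{x}$ exists.

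($\implies$) Let $\mathbf{x}$ be the indicator vector of a clique of size $k$. Then $h_i(\mathbf{x})=1$ for $i$ in the clique and $h_i(\mathbf{x})=0$ for all other $i$. Hence $f(\mathbf{x})=k$.

($\impliedby$) Let $\mathbf{x}\in[0,1]^n$ satisfy $f(\mathbf{x})\ge k$. Each $h_i(\mathbf{x})$ is at most $1$, so at least $k$ of them are positive. The corresponding vertices are pairwise adjacent: if $i\nsim j$, then $h_i(\mathbf{x})>0$ forces $x_i>x_j$, while $h_j(\mathbf{x})>0$ forces $x_j>x_i$.
\end{proof}

Figure~\ref{fig:example} shows the reduction on a small graph, with a feasible input that has no Boolean entry.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[baseline=0pt,every node/.style={circle,draw,inner sep=2pt}]
\node (a) at (0,0.7) {1};
\node (b) at (0,-0.7) {2};
\node (c) at (1.2,0) {3};
\node (d) at (2.4,0) {4};
\draw (a)--(b) (a)--(c) (b)--(c) (c)--(d);
\end{tikzpicture}
\qquad\qquad
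$\begin{aligned}
h_1&=\sigma(x_1-x_4)\\
h_2&=\sigma(x_2-x_4)\\
h_3&=\sigma(x_3)\\
h_4&=\sigma(x_4-x_1-x_2)
\end{aligned}$
\caption{A graph (\textit{left}) and its hidden layer (\textit{right}). The input $(0.9,0.8,0.7,0.2)$ gives hidden values $(0.7,0.6,0.7,0)$, so it is feasible for $k=2$. The active neurons form the clique $\{1,2,3\}$.}
\label{fig:example}
\end{figure}

\section{Other Specifications}

The proof of Theorem~\ref{thm:main} is complete. This section shows that its choice of distance is inessential.

The reduction in \cite{boss} takes inputs from $[0,1]^n$ and uses the mean square error (MSE), with $\mathbf{x}_{\mathrm d}=\mathbf{0}$ and $\delta_{\mathrm s}=k/n$. Our proof applies unchanged in that setting, because the indicator of a $k$-clique has MSE exactly $k/n$. If inputs instead range over all of $\mathbb{R}^n$, the network itself can charge for leaving the cube.

\begin{corollary}
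For every fixed choice of $d$ and $D$, BOSS over $\mathbb{R}^N$ is \textbf{NP-hard} for classifiers with one hidden ReLU layer and two softmax outputs.
\end{corollary}

\begin{proof}
Add $2n$ hidden neurons, and replace the logit $f$ in \eqref{eq:net} by
\[
F(\mathbf{x})=f(\mathbf{x})-n\sum_{i=1}^n\big(\sigma(-x_i)+\sigma(x_i-1)\big)
=f(\mathbf{x})-n\|\mathbf{x}-\mathbf{y}\|_1,
\]
where $\mathbf{y}$ is $\mathbf{x}$ with its entries clipped to $[0,1]$. The indicator of a $k$-clique still gives $F=k$. Conversely, $h_i(\mathbf{x})\le h_i(\mathbf{y})+\|\mathbf{x}-\mathbf{y}\|_1$ for each $i$, so $F(\mathbf{x})\le f(\mathbf{y})$. Thus $F(\mathbf{x})=k$ gives $f(\mathbf{y})\ge k$, and hence a $k$-clique as before.

We may therefore use any input constraint that admits the indicators of all $k$-element sets. With $\mathbf{x}_{\mathrm d}=\mathbf{0}$, the bound $\delta_{\mathrm s}=k/n$ does so for the MSE, and $\delta_{\mathrm s}=1$ does so for every $d$.
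\end{proof}

The precision convention can also be dropped for a natural class containing the instances built in Theorem~\ref{thm:main}: ReLU networks with a softmax output, rational data, the capped $l_\infty$ distance, uniform $p_{\mathrm d}$, and $\delta_{\mathrm c}=0$. Following S\"alzer and Lange \cite{salzer}, guess for each neuron whether its argument is $\ge0$ or $\le0$. These sign conditions, the neuron equations, the input constraint and the equality of all logits form a rational linear program of polynomial size. Its feasibility is decidable in polynomial time, so BOSS on this class is \textbf{NP-complete} over unrestricted real inputs.

\section{Comparison with Earlier Proofs}

Table~\ref{tab:compare} lists the shortest reductions we know for networks with one hidden layer. Apart from \cite{boss}, the earlier ones concern verification, but they can be adapted to BOSS by attaching a softmax.

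\begin{table}[ht]
\centering
\small
\caption{Reductions with one hidden layer. Here $n$ counts vertices or variables, and $m$ counts edges or clauses. Verification networks have one output.}
\label{tab:compare}
\medskip
\begin{tabular}{||l l c l||}
\hline
Proof & Reduces from & Neurons & Treatment of fractional inputs\\
\hline\hline
\cite[Thm.~1]{boss} & CLIQUE & $n+m$ & threshold tuned to the MSE bound\\
\cite[Thm.~3]{salzer} & 3SAT & $2n+m$ & Boolean gadget\\
\cite[Cor.~1]{nguyen} & 3SAT & $n+m+1$ & tent gadget\\
\cite[Thm.~18]{froese} & POSITIVE CUT & $2m$ & decomposition into cut vectors\\
\cite[Rem.~5]{soltanalian} & MAX-CUT & $2m$ & repeated rounding by convexity\\
\hline\hline
Theorem~\ref{thm:main} & CLIQUE & $n$ & no separate step\\
\hline
\end{tabular}
\end{table}

Relative to \cite{boss}, the proof dispenses with the edge neurons, the threshold $\epsilon\le1-\sqrt{1-1/(k+1)}$, the estimate that limits the number of large entries, the count of induced edges, and the restriction $k>3$. The target distribution is now a fixed rational vector. Also, a softmax determines only the difference of its two logits, whereas the converse in \cite{boss} treats each logit as prescribed. With one logit constant, this issue does not arise.

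Relative to the verification proofs, it needs no argument that an input is Boolean or can be replaced by a Boolean one. Deducing the theorem from Tan's lemma \cite{tan} would also need such an argument. The proof of that lemma then takes two exchange steps, one to make the two sides of a biclique agree and one to remove non-edges. The comparison of $x_i$ with $x_j$ replaces all three steps.

\section{Conclusion}

We proved that BOSS is \textbf{NP-complete} using a hidden layer with one neuron per vertex, weights in $\{-1,0,1\}$, and no biases. On the unit cube each neuron contributes at most one, and the active neurons form a clique. Reaching the decision boundary of this classifier is therefore as hard as finding a clique of size $k$.

\end{document}
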